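# SAMPLING BOUNDS FOR MULTISTAGE STOCHASTIC PROGRAMS AND MONOTONE EQUILIBRIA WITH FEW STATE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex programs and monotone variational inequalities are considered over a scenario tree with $T$ stages, on which a state vector in $\mathbb R^d$ follows affine dynamics. The tree may have any finite size and any dependence between stages, and is accessed only by conditional sampling. For every $\gamma>0$, a feasible policy with expected total error $\varepsilon$ can be executed with $\exp\big(T^\gamma(2^dL)^{C_\gamma d}\big)$ samples, where $L$ is logarithmic in $T$, $1/\varepsilon$, the control dimension and the bounds on the data. This is $\exp(T^{o(1)})$ when $d=o(\sqrt{\log T})$ and the other parameters are polynomial in $T$. The programs are assumed to have relatively complete recourse and Lipschitz cost-to-go functions. The variational inequalities are assumed to have Lipschitz operators, constraints on the controls only, and bounded state transition matrices. Only samples are counted, not arithmetic. The proof uses the pairing of states with prices to eliminate state variables one at a time.

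## 1. Introduction

Rockafellar's model of multistage stochastic programming [1] has two kinds of state. The node of the scenario tree records what has been observed. A vector $x_i$ records the effect of past decisions, and is paired with a price vector $y_i$ that travels backward through conditional expectations. Given these vectors, the problem separates into one small problem per node. The nodes, however, are usually too numerous to list and can only be sampled. This raises the question whether a small vector state is of any help when the information state is arbitrary.

We show that it is. Let $T$ be the number of stages and $d$ the dimension of $x_i$. For $d=o(\sqrt{\log T})$, polynomially bounded data and control dimension, and inverse polynomial total error, $\exp(T^{o(1)})$ conditional samples suffice. No independence, Markov or mixing property is required. For convex programs we assume relatively complete recourse and Lipschitz cost-to-go functions (Theorem 10). The same bound holds for Lipschitz monotone variational inequalities with control constraints and bounded transition matrices (Theorem 11). These are multistage equilibrium problems in the sense of Rockafellar and Wets [2], and they include convex-concave dynamic games.

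The general bounds in the literature are exponential in $T$ at fixed total error. This is so for sample average approximation [3], [4] and dynamic stochastic approximation [5]; see [6] for a recent account. Polynomial dependence on $T$ is known under stagewise independence [7], [8], and for low-dimensional Markov data under regularity conditions [9].

The closest work is that of Zhang and Jaillet [10] and Cetin, Chen and Goldberg [11], preceded for optimal stopping by Goldberg and Chen [12]. They run an iterative method on the whole tree and simulate recursively only the values needed at the current node. We use that device too. The bound in [10], which also covers saddle point problems, is dimension-free and linear in $T$ when the error is proportional to $T$. At fixed total error it is again exponential. We know of no published subexponential bound under general dependence at that accuracy, even for $d=2$.

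The main task is to show that conditional expectations need only be nested to depth $T^{o(1)}$ (Theorem 9). The argument rests on an alternative. Where two nearly optimal trajectories remain separated by a nearly optimal price system, that separation is an almost conserved quantity, and one state variable can be eliminated. Where they do not, the distant future has little bearing on the choice between them, and a shorter horizon is enough.

Several tools are classical. We use a truncation in the manner of Gundy [13], multiplicative weights [14], the three-point inequality for entropic proximal steps [15], a barrier modeled on Macbeath regions [16], and Fitzpatrick's function [17] as in self-dual variational principles [18].

The result concerns information. Computation on data already sampled is treated as free, the constants are very large, and we make no claim that the bound is optimal.

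## 2. Scenario Tree and Sampling

The tree is finite, with root $0$ and all terminal nodes at time $T\ge1$. We write $E_i$ for expectation conditional on node $i$, and $j$ for a successor of $i$. Along a random scenario, $x_t$ means $x_i$ for the node $i$ reached at time $t$. A *sample* at a previously seen node returns a random successor, with its identity and its data. The Euclidean unit ball is $\mathbb B$. The letter $c$ denotes absolute constants, and $O(\cdot)$ hides only such constants.

States $x_i\in\mathbb R^d$ and controls $u_i\in\mathbb R^n$ satisfy
$$x_0=a,\qquad x_j=A_jx_i+B_ju_i+b_j, \tag{2.1}$$
where $\|A_j\|,\|B_j\|\le\Lambda$. The first problem is
$$\text{minimize } E\sum_t f_t(x_t,u_t)\ \text{ subject to (2.1).} \tag{$\mathcal P$}$$
Each $f_i$ is lsc, proper and convex, its domain lies in $\mathbb B\times\mathbb B$, and $|f_i|\le\Lambda$ there. Let $X_i$ be the projection of that domain on the state. We assume that $a\in X_0$, that (2.1) maps $\operatorname{dom}f_i$ into $X_j$, and that the optimal cost-to-go at $i$ is $\Lambda$-Lipschitz on $X_i$.

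In the second problem, node $i$ has compact convex sets $X_i,\mathcal U_i\subset\mathbb B$ and a monotone mapping $\mathcal M_i:X_i\times\mathcal U_i\to\mathbb R^{d+n}$, which is $\Lambda$-Lipschitz and bounded by $\Lambda$. We assume that $a\in X_0$, that (2.1) maps $X_i\times\mathcal U_i$ into $X_j$, and that products of consecutive matrices $A_j$ along a scenario have norm at most $\Lambda$. A policy $z=(x,u)$ is feasible if (2.1) holds and $u_i\in\mathcal U_i$. The problem is to
$$\text{find a feasible } z \text{ with }\ \operatorname{gap}(z):=\max_{z'\text{ feasible}}E\sum_t\mathcal M_t(z_t)\cdot(z_t-z'_t)=0. \tag{$\mathcal E$}$$

Algorithms will be described as if they ran on the whole tree. Each node keeps a record, initially its data, and may compute freely from its own record and those of its ancestors. In a *round*, each node lists functions of the records along a scenario through it, with values in $[-1,1]$. It receives their conditional expectations, with arbitrary errors within a tolerance. Anything obtained in this way is called *known*.

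A procedure has *depth* at most $R$ if it uses at most $R$ rounds, lists of length at most $\exp(e^R)$, and tolerance $e^{-R}$. Depths add under composition. Running $P\ge3$ procedures in parallel adds $O(\log\log P)$ to the largest of their depths.

**Theorem 1** (from depth to samples). *Let $0<\beta\le1/16$. A procedure of depth $R\ge1$ has a randomized implementation that produces the records along a scenario, as it unfolds, with*
$$\exp\big(cR\,[R+\log T+\log\log(1/\beta)]\big)$$
*samples. It can be coupled with a run whose answers are all within tolerance, so that on any given scenario the two agree with probability at least $1-\beta$.*

**Proof.** Attach to each pair (node, round) an independent list of $J$ conditional scenarios, drawn when first needed, and answer by empirical means. This requires the records of the preceding round along those scenarios. The recursion visits at most $(4JT)^{R+1}$ pairs.

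Define the coupled run with the same lists, replacing every answer outside tolerance by its exact value. Its questions in round $k$ depend only on lists of earlier rounds. Whether a pair of round $k$ is visited depends only on lists of later rounds. By Hoeffding's inequality, a visited pair needs a replacement with probability at most $2\exp(e^R-Je^{-2R}/2)$. Take $J=\lceil(cTe^R\log(1/\beta))^4\rceil$ and use a union bound. □

## 3. Policies and Prices

The induction needs a class larger than $(\mathcal P)$, in which part of a decision is made after the successor is seen. A *regular problem* of size $\Lambda\ge\max\{T,n,2^d,8\}$ has the following data.

- Each nonterminal node has a compact convex set $\mathcal U_i\subset\mathbb R^n$ and an lsc convex function $f_i(x,u,\bar v)$ on $2\mathbb B\times\mathcal U_i\times\mathbb R^n$. It is $\Lambda$-Lipschitz in $(x,\bar v)$, and $|f_i(x,u,0)|\le\Lambda$.
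- Each successor $j$ of $i$ has an lsc convex function $h_j(u,v,x')$ on $\mathcal U_i\times\mathbb B\times\mathbb B$, bounded by $\Lambda$.
- Each terminal node has a function $V_j$ bounded by $\Lambda$ that is *admissible*, meaning convex and $\Lambda$-Lipschitz on $2\mathbb B$.

Put $L=\log\Lambda$. A *move* from state $x$ at node $i$ consists of $u\in\mathcal U_i$ and a pair $(v_j,x_j)\in\mathbb B\times\mathbb B$ for each successor. Its cost is
$$g_i=f_i(x,u,E_iv_j)+E_ih_j(u,v_j,x_j).$$
Let $(\mathcal T_{s,t}W)(x)$ be the least expected cost from state $x$ at time $s$, with terminal function $W$ at time $t$. For $s<t$ it is admissible. We omit the subscripts when they are clear, and put $V_t=\mathcal T_{t,T}V_T$.

To *solve* a problem is to make every $V_i$ known, uniformly within $1/\Lambda$. Let $R_d(T,L)$ be the depth needed for problems with at most $T$ stages.

A policy is denoted by its trajectory $x$, the moves being understood. It has move costs $g_t(x)$ and conditional cost-to-go $C_t(x)$. Policies can be averaged, and costs are convex under averaging.

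A *price system* for a terminal function $W$ is a family of affine functions $\ell_i$ on $2\mathbb B$ such that $\ell\le W$ at the end and
$$g_t(x,\ell):=g_t(x)+E_t\ell_{t+1}(x_{t+1})-\ell_t(x_t)\ge0$$
for every state and move. Its slopes play the part of the dual states of [1], and will always have norm at most $\Lambda$. The gap
$$G_t(x,\ell):=C_t(x)-\ell_t(x_t)$$
is a nonnegative supermartingale with expected decrements $g_t(x,\ell)$. Adding a martingale to the constant terms of $\ell$ leaves these decrements unchanged. One round therefore suffices to *refit* $\ell$ so that it supports any other terminal function.

We shall use an elementary fact. Suppose $z$ minimizes $\phi+\psi$ within $\eta$ on a convex set of diameter $D$, where $\phi$ is convex and $\nabla\psi$ is $S$-Lipschitz. Comparison with $z+s(z'-z)$ gives
$$\phi(z)\le\phi(z')+\nabla\psi(z)\cdot(z'-z)+O\big(\eta+D\sqrt{\eta S}\big). \tag{3.1}$$

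**Theorem 2** (recovery of policies and prices). *Suppose all $V_i$ are known within $(\eta/\Lambda)^c$. With additional depth $O(\log(\Lambda/\eta))$ one obtains, for every node $i$:*

(a) *an $\eta$-optimal policy from any state $x$, and a price system with $\ell_i(x)\ge V_i(x)-\eta$;*

(b) *for any slope $|y|\le\Lambda$, a price system for which $\ell_i$ is within $\eta$ of the largest affine minorant of $V_i$ with slope $y$.*

**Proof.** Use Moreau envelopes to replace the approximations by smooth admissible functions $\tilde V_i$. In the one-step problem, add a small multiple of $E_i|v_j|^2$ to the cost. For fixed $(x,u)$, a multiplier $p$ with $|p|\le\Lambda$ separates the problem over the successors. The minimizing $v_j$, and the rest of the cost at $j$, are Lipschitz in $p$.

A bounded convex function on $\mathcal U_i$ is Lipschitz on a slightly shrunken copy of $\mathcal U_i$, in John position. Hence the moves indexed by $(u,p)$ in a net of size $(\Lambda/\eta)^{cn}$ include a nearly optimal one for every $x$. One round evaluates them all, which gives the policies.

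Given a slope $y$ at $i$, minimize $g_i+E_i\tilde V_j(x_j)-y\cdot x$ over states and moves, and let $\ell_j$ be the tangent to $\tilde V_j$ at $x_j$. By (3.1), the same choice nearly minimizes the expression with $\ell_j$ in place of $\tilde V_j$. This is the defining inequality of a price system, up to a small error. Continue forward, and lower the constants by a margin proportional to the remaining number of stages. For (a), start with $y=\nabla\tilde V_i(x)$. □

The one-step computation also gives
$$R_d(T,L)=O(TL),\qquad R_0(T,L)=O(L). \tag{3.2}$$

**Convention on accuracy.** In §§4–6 all magnitudes and reciprocal tolerances are at most $\Lambda^c$. Subproblems are solved, and expectations evaluated, within $\Lambda^{-c'}$ for a much larger absolute constant $c'$. A continuous parameter ranges over a net of that mesh, with all values run in parallel. A policy computed for a net point can be used from any nearby state.

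The proofs use only evaluations, comparisons of a minimizer with a competitor, and (3.1). These are applied to the iterates actually computed, so no stability of an iteration is needed. Their errors are added over at most $\Lambda^c$ steps and multiplied by at most $\Lambda^c$. Upper bounds and price systems are made exact by margins. We therefore suppress these errors. Each subproblem has size at most $\Lambda^c$.

## 4. Elimination of a State Variable

In this section we work on a *block*, meaning the subtree from a node at time $\sigma$ to time $\tau>\sigma$. All move costs are assumed nonnegative. A *pivot* consists of two policies $x^+,x^-$ and a price system $\ell$. Its *separation* is
$$\pi_t=\ell_t(x_t^+)-\ell_t(x_t^-).$$

**Theorem 3** (elimination). *Let $M\ge2$ and $0<w\le1/M$. Suppose the following are known: admissible terminal functions $0\le W\le\bar W\le W+1$, the functions $\bar F_t=\mathcal T_{t,\tau}\bar W$, a pivot with $\ell_\tau\le W+1$, and a state $\xi$. Measure costs with terminal function $W$, and assume*
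$$C_\sigma(x^\pm)\le M,\qquad \bar F_\sigma(\xi)\le M+1,\qquad \ell_\sigma(x^\pm_\sigma),\ \ell_\sigma(\xi)\ge-M.$$
*Let $\mathcal D$ be the event $\min_t\pi_t<1/M$, and put $\xi^w=(\xi+wx^+_\sigma+wx^-_\sigma)/(1+2w)$. By solving $(L/w)^c$ regular problems of state dimension $d-1$ in succession, one obtains a number $v\ge(\mathcal T_{\sigma,\tau}W)(\xi^w)$ such that*
$$v\le C_\sigma(x)+E\big[1_{\mathcal D}\,(\bar W-W)(x_\tau)\big]+O(wM) \tag{4.1}$$
*for every policy $x$ from $\xi$ with $C_\sigma(x)\le M$.*

**Proof.** Put $P_0=M/w$. The numbers $P_1,P_2,\dots$ below are at most $(L/w)^c$ and do not depend on $x$. Call a node before time $\tau$ *live* if $\pi\ge1/M$ and $|\ell(x^\pm)|\le P_0$ at that node and at all its ancestors in the block. If the root is not live, then $\mathcal D$ is certain and $v=\bar F_\sigma(\xi)+2wM$ will do. Assume it is live.

*Step 1: relaxation.* Represent a mass $m\in[0,1]$ at a point $x$ by $X=(m,mx)$, and put $X^\pm=(1,x^\pm)$. At a live node define a linear map into $\mathbb R^2$ by
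$$\alpha(X)=\big(m\varphi(x),\,m-m\varphi(x)\big),\qquad \varphi(x)=\big(\ell(x)-\ell(x^-)\big)/\pi .$$
Thus $\alpha(X^+)=(1,0)$ and $\alpha(X^-)=(0,1)$. Let $Q$ be one third of the orthogonal projection onto the complement of $\operatorname{span}(X^+,X^-)$, identified with $\mathbb R^{d-1}$. For some $\Lambda_1\le\Lambda^c$, every vector $Y$ satisfies
$$Y=\alpha^1(Y)X^++\alpha^2(Y)X^-+(0,e),\qquad \Lambda|e|\le\Lambda_1|QY|. \tag{4.2}$$
Call $X$ *moderate* if its mass is zero or its point satisfies $\bar F\le P_0$ and $|\ell|\le P_0$. Then $|\alpha(X)|\le P_1$.

A *relaxed policy* $z$ is defined as follows. A live node $i$ receives a vector $X_i$, which is $(1,\xi)$ at the root. It replaces this by any moderate $\tilde X_i=m_i(1,\tilde x_i)$, and makes a move from $\tilde x_i$. At each successor the resulting vector is split as
$$m_i(1,x_j)=X_j+Y_j,$$
with both points in $\mathbb B$. The continuing part $X_j$ is moderate, and is zero unless $j$ is live. The part $Y_j$ exits, paying $\bar F_j$ per unit mass, or $W_j$ at time $\tau$.

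Let $J(z)$ be the expected sum of the costs $m_ig_i$, the exit payments, and the penalties $\Lambda_1|Q_i(X_i-\tilde X_i)|$. It is convex in the mass-weighted variables. At live nodes put
$$D_t=\sum_{s\le t}\alpha_s(X_s-\tilde X_s),\qquad D^*=\max_t|D_t|_\infty .$$

*Step 2: repair.* With $\mu=P_0/w$, every relaxed policy satisfies
$$(\mathcal T_{\sigma,\tau}W)(\xi^w)\le J(z)+\mu ED^*+4wM. \tag{4.3}$$
To see this, start with unit mass at $\xi$ and reserves of mass $w$ on $x^+$ and $x^-$. By (4.2), the replacement of $X_t$ by $\tilde X_t$ can be absorbed by changing the reserves to $w+D^1_t$ and $w+D_t^2$. The remaining displacement $e$ is paid for by the penalty.

While $|D_t|_\infty\le w$, the reserves are nonnegative, so the three moves can be averaged. The homogeneous extension of $\mathcal TW$ is sublinear, and $\mathcal TW\le\bar F$, so exit payments cover the parts that exit. When $|D_t|_\infty$ first exceeds $w$, let $X_t$ exit too, at cost at most $P_0$. The unused part of $J$ is nonnegative, and the reserves cost at most $4wM$. Markov's inequality gives (4.3).

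*Step 3: a competitor.* For a successor $j$ of a live node $i$, put $\Delta_j=\alpha_j(X_j)-\alpha_i(\tilde X_i)$, with $\alpha_j=0$ if $j$ is not live. Elsewhere put $\Delta_j=0$. Adjoin to $z$ variables $r_i\in[1/T,3P_1]$ with $r_i\ge|E_i\Delta_j|$, and let
$$\Sigma(z)=E\sum_t\big(r_t+|\Delta_{t+1}|^2\big).$$
Since $D_t=\alpha_\sigma(X_\sigma)+\sum_{\sigma<s\le t}\Delta_s-\alpha_t(\tilde X_t)$, Doob's inequality gives
$$D^*\le2P_1+\sum_tr_t+M^*,\qquad E(M^*)^2\le4\Sigma(z), \tag{4.4}$$
where $M^*$ is the maximal norm of the martingale part.

We construct $z^*$ with $D=0$ such that
$$J(z^*)\le C_\sigma(x)+E[1_{\mathcal D}(\bar W-W)(x_\tau)]+O(w),\qquad \Sigma(z^*)\le P_3,\qquad E_t\sum_{s\ge t}r^*_s\le P_3 . \tag{4.5}$$

Let $\zeta_1$ be the first time at which the node is not live or $x_t$ is not moderate. Each component of $\Xi_t=(\ell(x_t),\ell(x_t^+),\ell(x_t^-))$ is a difference of nonnegative supermartingales that start at $O(M)$. Hence $\{\zeta_1<\tau\}\setminus\mathcal D$ has probability $O(w)$.

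Freeze $\Xi$ at its last value before $\zeta_1$. The frozen process is $O(P_0)$. Its expected total absolute drift is also $O(P_0)$, because $E|\Xi_{\zeta_1}|=O(M)$. Expanding its square shows that its squared increments have expected sum $O(P_0^2)$.

Before $\zeta_1$, the vector $\alpha_t(1,x_t)$ is a function of $\Xi_t$. The first two derivatives of that function are polynomial in $P_0$ on the convex set $\{|\Xi|_\infty\le P_0,\ \Xi^2-\Xi^3\ge1/M\}$. By Taylor's formula, for the process $\alpha_t(1,x_t)1_{\{t<\zeta_1\}}$, the absolute drifts and squared increments have expected sum at most $P_2$.

Let $\zeta_2$ be the first time at which the sum of these absolute drifts, including that of the coming step, exceeds $P_2/w$. This occurs with probability at most $w$. Let $z^*$ follow $x$ with unit mass and exit at $\zeta_1\wedge\zeta_2$, with $r_t^*=|E_t\Delta_{t+1}|+1/T$. The exit at $\zeta_2$ adds at most $P_1$ to the expected future absolute drift at any node. An exit before $\tau$ loses at most the conditional expectation of $(\bar W-W)(x_\tau)$. This proves (4.5).

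*Step 4: iteration.* Write
$$\mathrm{KL}(r\|\bar r)=E\sum_t\big(r_t\log(r_t/\bar r_t)-r_t+\bar r_t\big),$$
and put $\eta=w/P_3$ and $\bar r^1=1/T$. On each scenario, let $q^k$ be a probability vector on the signed coordinates of the vectors $D_t$. For $k=1,\dots,\nu$, let $z^k$ minimize
$$\mathcal L_k(z)=J(z)+\eta\Sigma(z)+\mu E\langle q^k,D(z)\rangle+2\mu\,\mathrm{KL}(r\|\bar r^k).$$

After rescaling, this is a regular problem with state $Q_iX_i\in\mathbb R^{d-1}$. One round converts the $q^k$ term into linear terms at the nodes. The control consists of $\tilde X_i$ and $m_iu_i$, and the successor variable is $(m_iv_j,\Delta_j)$. The variable $r_i$ is minimized out of the node cost, and the splitting is minimized out of the successor cost. The equations defining the successor variable and the next state are imposed by exact Lipschitz penalties.

Set $\bar r^{k+1}_t=r^k_t$ while $\sum_{s\le t}r^k_s\le P_4$, and $\bar r_t^{k+1}=1/T$ afterward. Update $q^k$ on each scenario by multiplicative weights, using $D(z^k)$ clipped to $[-P_5,P_5]$.

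Applying (3.1) to the entropy term gives the three-point inequality
$$\mathcal L_k(z^k)\le J(z^*)+w+2\mu\big[\mathrm{KL}(r^*\|\bar r^k)-\mathrm{KL}(r^*\|r^k)\big].$$
The reset to $1/T$ occurs with probability at most $\Sigma(z^k)/P_4$. So the last bound in (4.5) yields
$$\mathrm{KL}(r^*\|\bar r^{k+1})\le\mathrm{KL}(r^*\|r^k)+P_3\log(3P_1T)\,\Sigma(z^k)/P_4 .$$
For sufficiently large $P_4$ and $\nu$, summation gives
$$\operatorname{avg}_k\big[\mathcal L_k(z^k)-\tfrac12\eta\Sigma(z^k)\big]\le J(z^*)+2w. \tag{4.6}$$

Next, $r\le8\bar r+(r\log(r/\bar r)-r+\bar r)$, and $\sum_t\bar r^k_t\le P_4+1$ on every scenario. For $P_5\ge4P_1+16(P_4+1)$, (4.4) therefore gives
$$E\big(D^*(z^k)-P_5\big)^+\le\mathrm{KL}(r^k\|\bar r^k)+2\Sigma(z^k)/P_5 .$$
With at most $4T$ alternatives and gains in $[-P_5,P_5]$, multiplicative weights has average regret $O(P_5\sqrt{L/\nu})$ [14]. Thus the average $\bar z$ of the $z^k$ satisfies
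$$ED^*(\bar z)\le\operatorname{avg}_k\Big[E\langle q^k,D(z^k)\rangle+2\,\mathrm{KL}(r^k\|\bar r^k)+\frac{4\Sigma(z^k)}{P_5}\Big]+O\big(P_5\sqrt{L/\nu}\big).$$
Take also $P_5\ge8\mu/\eta$, and then $\nu=(L/w)^c$. By (4.6),
$$J(\bar z)+\mu ED^*(\bar z)\le J(z^*)+3w.$$
Let $v$ be the right side of (4.3) for $\bar z$. □

The price system in a pivot need not be known in advance. It is enough that a suitable one exists. Let $\chi(s)=s^2$ for $|s|\le1$, and $\chi(s)=2|s|-1$ otherwise. For a function $W$ on $2\mathbb B$, write
$$\Phi_W(x,y)=W(x)+W^*(y)-x\cdot y\ge0.$$

**Theorem 4** (completion of a pivot). *Let $x^\pm$, an admissible terminal function $U\ge0$, and a slope $y$ be known, and let $0<\kappa\le1/3$. Solving one regular problem on the block gives a price system $\hat\ell$ for $U$, with initial slope $y$, that has the following property.*

*Let $\ell$ be any price system for $U+1$ with initial slope $y$ and separation $\pi_\sigma\ge\rho$, where $0<\rho\le1$. Put*
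$$\Theta=E\Big[\sum_t\sum_\pm\big(g_t(x^\pm)+g_t(x^\pm,\ell)\big)+\chi(\pi_\tau-\pi_\sigma)+\kappa\,(U+1-\ell_\tau)(x_\tau^-)\Big].$$
*Then the separation under $\hat\ell$ falls below $\rho/2$ with probability $O(\Theta/\rho^2)$, and $\hat\ell_\sigma(x^-_\sigma)\ge-O(\Theta/\kappa)$.*

**Proof.** Let $\bar x=(x^++x^-)/2$. At time $\tau$ define
$$\psi(y')=\tfrac18\chi\big(y'\cdot(x^+_\tau-x^-_\tau)-\pi_\sigma\big)+\kappa\,\Phi_U(x_\tau^-,y'),\qquad W(x)=\max_{|y'|\le\Lambda}\{y'\cdot(x-\bar x_\tau)-\psi(y')\}.$$
These are known, since $y$ determines $\pi_\sigma$. We have $\bar x_\tau+\partial\psi(y')\subset2\mathbb B$. The affine function that supports $W$ with slope $y'$ therefore has value $-\psi(y')$ at $\bar x_\tau$. Consequently, a price system $\ell'$ refitted to $W$ satisfies
$$\ell'_\sigma(\bar x_\sigma)=\tfrac12E\sum_{t,\pm}g_t(x^\pm)-E\Big[\tfrac12\sum_{t,\pm}g_t(x^\pm,\ell')+\psi(y'_\tau)\Big].$$

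Take $\hat\ell$ from Theorem 2(b). It maximizes the left side, so its last expectation is at most that of $\ell$, which is at most $\Theta$. Its separation $\hat\pi$ obeys
$$|\hat\pi_t-\pi_\sigma|\le|E_t(\hat\pi_\tau-\pi_\sigma)|+E_t\sum_{s,\pm}\big(g_s(x^\pm)+g_s(x^\pm,\hat\ell)\big).$$
Apply the maximal inequality to $\chi$ of the first term, and to the second term. This gives the probability bound. Finally refit $\hat\ell$ to $U$. Then
$$\hat\ell_\sigma(x^-_\sigma)\ge-E\Big[\sum_tg_t(x^-,\hat\ell)+\Phi_U(x^-_\tau,\hat y_\tau)\Big]\ge-O(\Theta/\kappa).\qquad\square$$

## 5. The Supply of Pivots

Fix powers of two $N_1\le N_2\le N\le T$. The *grid times* $\lfloor kT/N\rfloor$ divide the horizon into $N$ blocks. These are grouped dyadically into $N_2$ *ranges* and $N_1$ *windows*.

Let $\Gamma$ be an adapted nondecreasing process, and let $\theta>0$. At a grid time $t<T$, take the largest dyadic interval $[t',\omega)$ of blocks that contains $t$, lies in one range, and satisfies $E_t(\Gamma_\omega-\Gamma_t)\le\theta$. Call $\omega$ the *target* of $t$. If there is no such interval, call $t$ *skipped*.

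**Theorem 5** (counting attempts). *Suppose $\Gamma$ has expected total increase at most $A$. Consider successive attempts between grid stopping times. Suppose each ends no later than the target of its starting time, and reaches that target with conditional probability at least $1/2$. Then the expected number of attempts and skipped times is $O(N_2+AL/\theta)$.*

**Proof.** Mark a dyadic interval $[t',\omega)$ if $E_t(\Gamma_\omega-\Gamma_t)>\theta$ at some grid time in it. This process is a nonnegative supermartingale. Hence each scale has at most $A/\theta$ marked intervals in expectation.

A skipped time begins a marked block. A successful attempt ends at the end of a range, or at the end of one half of a marked interval. Different successes have different endpoints, and the expected number of attempts is at most twice the expected number of successes. □

A *bracket of width $1$* consists of two things:

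- known admissible functions $U$ at the grid nodes, with $U_T=V_T$ and $\mathcal TU\le U\le V+1$ across each block;
- for each grid node $i$ and state $q$, a known price system with $\ell_i(q)\ge V_i(q)-1$.

Necessarily $U\ge V$. To *sharpen* the bracket, replace $U_t$ by $\mathcal T_{t,\omega}U_\omega$ simultaneously for all grid times $t<T$, where $\omega>t$ is the next end of a range. This lowers $U$ and preserves the bracket.

For the rest of this section fix a sharpened bracket, a number $0<\delta\le1/100$, and a nonterminal grid node $i$. Fix also a segment $[p,p+3v]\subset2\mathbb B$ on which $V_i$ is within $2$ of an affine function. Put
$$q=p+v,\qquad q'=p+2v,\qquad q_\delta=q'-\delta v.$$

Subtract the bracket's price system at $(i,q)$ from all value functions and prices, and replace move costs by their gaps against it. Then all move costs and value functions are nonnegative, and $V_i(q)\le1$. Second differences of $V_i$ on the segment are at most $8$. It follows that $V_i(q')\le10$ and $V_i(p+3v)\le28$. By convexity,
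$$V_i(q')\le V_i(q_\delta)+28\delta. \tag{5.1}$$

Let $x^*$ be optimal from $q'$, and let $\ell^*$ be an optimal price system at $q$. Neither is known. Let $x^\circ$ be the known policy from $q$ that is optimal on each block for the terminal function $U$. Put
$$x^1=(1-\delta)x^*+\delta x^\circ,\qquad S=C(x^*)+C(x^\circ)+G(x^*,\ell^*)+G(x^\circ,\ell^*).$$
The nonnegative supermartingale $S$ starts at no more than $21$. Let $\dot S_u=S_u-E_uS_{u+1}$, and let $\zeta_0$ be the first grid time with $S>1/\delta$. Define
$$\Gamma_t=\sum_{u<t\wedge\zeta_0}\dot S_u+S_{\zeta_0}1_{\{\zeta_0\le t\}},\qquad Z_t^\omega=E_t(\Gamma_\omega-\Gamma_t).$$
Then $E\Gamma_T\le21$. For grid times $t<\zeta_0$ and $\omega\ge t$, optional stopping gives
$$E_t\Big[\sum_{t\le u<\omega}\dot S_u+(S_\omega-1/\delta)^+\Big]\le Z_t^\omega. \tag{5.2}$$
We use the constants
$$\lambda=e^{-24d},\qquad \rho=\lambda\delta/256,\qquad \theta=\rho^2\delta/(10^4d).$$

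Two kinds of policy can be computed within a range once their starting state is specified. A *holding policy* with target $\omega$ is one that is optimal for
$$H_t^\omega=\mathcal T_{t,\omega}(U_\omega-1-1/\delta)^+ .$$
If it is continued optimally after $\omega$, its full cost is at most $H^\omega_t+1+1/\delta$. By (5.2), $H_t^\omega(x_t^1)\le Z_t^\omega$ for $t<\zeta_0$.

For $t<s\le\omega$, the *centering policy* $x^c$ starts from $x^1_t$ and minimizes
$$E_t\Big[\sum_{t\le u<s}g_u+\theta\,\mathcal B(x_s)\Big],\qquad \mathcal B(x)=\min_{\mathcal K}\Big\{\theta^{-1}\max_{x+\mathcal K}H_s^\omega-\log\operatorname{vol}\mathcal K\Big\}.$$
Here $\mathcal K$ ranges over the origin-symmetric convex bodies in $\mathbb B$. The function $\mathcal B$ is convex on $\mathbb B$ by the Brunn–Minkowski inequality, and $\theta\mathcal B$ has an admissible extension.

At $x_s^c$, let $\mathcal K$ be the minimizing body, let $\bar h=\theta^{-1}\max_{x^c_s+\mathcal K}H_s^\omega$, and let $r$ be the $\mathcal K$-norm of $e=x^1_s-x^c_s$. If $t<\zeta_0$ and $Z^\omega_t\le\theta$, then
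$$E_t\Big[\frac1{2\theta}\sum_{t\le u<s}g_u(x^c)+\frac{\bar h}4+\log(1+r)\Big]\le3d. \tag{5.3}$$

To prove this, compare with the policy $(x^c+x^1)/2$ and the body $(\mathcal K+[-e,e])/4$. The longest chord of $\mathcal K$ parallel to $e$ has length $2|e|/r$. So the new body has volume at least $4^{-d}(1+r)\operatorname{vol}\mathcal K$. On its translate to the midpoint, convexity gives
$$H_s^\omega\le\tfrac34\theta\bar h+\tfrac34H_s^\omega(x^1_s).$$
By (5.2), the costs attributable to $x^1$ total at most $\theta$ in expectation. The left side of (5.3) is therefore at most $1+d\log4\le3d$.

For the analysis we mix all these policies into one. For each triple of grid times $t\le s\le\omega$ in a range, with $t<\omega$, proceed as follows.

1. Follow $x^1$ until $t$. Unless $t<\zeta_0$ and $Z_t^\omega\le\theta$, simply continue with $x^1$.
2. Otherwise follow $x^c$ until $s$. If $s=t$, this step is empty and $x^c_s=x^1_t$.
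3. Split into three equal *strands* at $x^c_s$ and $x^c_s\pm\lambda e$. If $s=t$ or $r>1/\lambda$, put all three at $x^c_s$.
4. Let each strand hold until $\omega$, and then continue optimally.

Let $x^p$ be the average over all triples and strands. It is a policy, since each split preserves the mean state. By (5.3), the strands have average expected cost at most $3/\delta$. Put
$$x^\#=(1-\delta^3)x^1+\delta^3x^p .$$
This policy starts from $q_\delta$. Let $\zeta_1$ be the first grid time at which
$$S>1/\delta,\quad\text{or}\quad C(x^\#)+G(x^\#,\ell^*)>1/\delta,\quad\text{or}\quad\delta^3\big(C(x^p)+1\big)>\delta.$$
Such a time occurs with probability $O(\delta)$.

A *trial* is a pivot between two grid stopping times in one range. One of its policies is $x^\circ$, and the other is a holding or centering policy occurring in $x^p$. Its price system satisfies $\ell\le V+1$ throughout the rest of the range. It *covers* the grid times from its start up to, but excluding, its end. At those times its separation must be at least $\rho/2$.

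**Theorem 6** (covering by trials). *There is an adapted family of trials and skipped times, of expected total number at most $K_0=(2^dN_2L/\delta)^c$, with the following properties. Every grid time $t<\zeta_1\wedge T$ at which*
$$\text{(A)}\quad U_t(x^\#_t)>U_t(x_t^\circ)+3\delta\qquad\text{or}\qquad\text{(B)}\quad\ell^*_t(x^1_t)<\ell_t^*(x_t^\circ)-\delta$$
*is covered or skipped. At the start of each trial, the nonnegative supermartingale*
$$\mathcal Q_t=\sum_{x\in\{x^+,x^-,x^\#\}}\big[C_t(x)+\big(G_t(x,\ell)+1\big)\big]$$
*is $O(\delta^{-2})$. Here holding and centering policies are continued optimally after their targets.*

**Proof.** Use the targets defined by $\Gamma$ and the threshold $\theta/2$. An attempt with target $\omega$ continues while $Z_t^\omega\le\theta$, so it reaches $\omega$ with probability at least $1/2$. By Theorem 5, these attempts and the skipped times partition the horizon into $O(N_2+L/\theta)$ pieces in expectation.

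Call the part of such an attempt before $\zeta_0$ a *period*. It suffices to treat one period, conditionally on its start. Write $\varpi_t(x)=\ell^*_t(x)-\ell^*_t(x^\circ_t)$.

*Trials for* (A). Suppose (A) holds at $t<\zeta_1$ and no trial of this kind is running. Since $U$ is sharpened, there is a price system $\ell$ on the range that supports $U_t$ at $x_t^\#$. It lies below $U$ at grid times before the end of the range, and below $V+1$ throughout.

Since $\delta^3\ell_t(x_t^p)\le\delta$, we have $\ell_t(x^1_t)\ge U_t(x^\#_t)-\delta$. Let $z$ hold from $x_t^1$ with target $\omega$, and put
$$Y_u=\ell_u(z_u)-U_u(x^\circ_u).$$
Then $Y_t\ge2\delta\ge\rho$, and before $\omega$ the separation of $(z,x^\circ,\ell)$ is at least $Y_u$. Also, $\ell_t(x^\#_t)\ge0$, and $x^\circ$ has weight at least $\delta/2$ in $x^\#$. This gives $\ell_t(x^\circ_t)\ge-O(\delta^{-2})$.

*Holding trials for* (B). Suppose that, at a grid time $s$ in the period, no trial of this kind is running. Suppose also that some strand $z$ with splitting time $s$ and target $\omega$ satisfies
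$$H_s^\omega(z_s)\le\rho/8,\qquad\varpi_s(z_s)\ge\rho. \tag{5.4}$$
Start the trial $(z,x^\circ,\ell^*)$, with $Y_u=\varpi_u(z_u)$.

A trial of either kind ends at $\omega$, or at the first grid time with $Y<\rho/2$. In both cases $Y+\sum\big(g(z)+g(x^\circ,\ell^*)\big)$ is a submartingale on the grid, and
$$Y_\omega\le3/\delta+\big(U_\omega(z_\omega)-1-1/\delta\big)^++(S_\omega-1/\delta)^+.$$
Optional stopping and (5.2) give
$$\rho\le\rho/2+(3/\delta)\Pr(\text{the trial reaches }\omega)+\rho/8+\theta.$$
The probability is thus at least $\rho\delta/12$. Each kind therefore has at most $12/(\rho\delta)$ trials per period in expectation.

*Centering trials for* (B). Count the following events as *interruptions*:

- the end of the period;
- the start of a holding trial for (B);
- the completion of an upcrossing of $[-\delta,-\delta/2]$ by $\varpi(x^1)$ on the grid.

We have $|\varpi(x^1)|\le S$, and its absolute drift is at most $\dot S$. The upcrossing inequality bounds the expected number of upcrossings by $4/\delta^2$. There are therefore $O(1/(\rho\delta))$ interruptions in expectation.

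Define new targets from this counting process, with threshold $\rho\delta/16$. Suppose (B) holds at $t$ and no trial for (B) covers $t$. Unless $t$ is skipped, it has a new target $s$. Since the end of the period is an interruption, $s<\omega$. Start the trial $(x^\circ,x^c,\ell^*)$ for the triple $(t,s,\omega)$. End it at $s$, or at the first grid time with $\varpi(x^c)>-\rho$. We show that it reaches $s$ with probability at least $1/2$.

Let $\mathcal G_0$ be the event that there is no interruption in $(t,s]$ and that $\theta\bar h\le\rho/8$. By (5.3), its complement has probability at most $\rho\delta/16+\rho\delta/100$. On $\mathcal G_0$, condition (5.4) fails at $s$, so $\varpi_s(x_s^c)<\rho$. In every case,
$$\varpi_s(x^c_s)\le V_s(x^c_s)+S_s\le3/\delta+\theta\bar h+(S_s-1/\delta)^+.$$
Hence $E_t\,\varpi_s(x^c_s)^+\le2\rho$.

By (5.3) again, $\mathcal G=\mathcal G_0\cap\{r\le1/\lambda\}$ has probability at least $3/4$. On $\mathcal G$, the strand at $x^c_s-\lambda e$ also fails (5.4). Therefore
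$$(1+\lambda)\varpi_s(x^c_s)<\rho+\lambda\varpi_s(x^1_s)\le\rho-\lambda\delta/2,$$
and so $\varpi_s(x^c_s)\le-32\rho$.

Let $\mathcal F$ be the event that the trial ends before $s$. The submartingale property, with (5.2) and (5.3), gives
$$-2\rho\le-\rho-(6d+1)\theta\le E_t\big[1_{\mathcal F}\,\varpi_s(x_s^c)\big]\le2\rho-32\rho\Pr(\mathcal F\cap\mathcal G).$$
Thus $\Pr(\mathcal F\cap\mathcal G)\le1/8$, and the trial reaches $s$ with probability at least $5/8$. Theorem 5 bounds the expected number of these trials and skipped times by $O\big(N_2+L/(\rho\delta)^2\big)$ per period.

Discard all trials that start at or after $\zeta_1$. At the start of each remaining trial, the three costs in $\mathcal Q$ are $O(1/\delta)$, and the three values of $\ell$ are at least $-O(\delta^{-2})$. For $\ell^*$, the latter follows from (5.4) and the definition of $\zeta_1$. Multiplying the bounds per period by the expected number of periods completes the proof. □

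## 6. Depth of Conditioning

The trials depend on unknown objects, but the pivot needed on a particular block is specified by a few vectors and times. All possibilities can be run in parallel. This lets us transfer accuracy from one state to another. In Theorems 7 and 8, $R_d(\cdot)$ stands for $R_d(\cdot,cL)$.

**Theorem 7** (transfer of accuracy). *Let $K=\lceil(2^dN_2L/\delta)^c\rceil$ with $c$ sufficiently large, and suppose $N\ge K$. From a bracket with upper functions $U$, one can obtain a bracket with upper functions $U'\le U$ in depth*
$$O\big(R_d(2T/N_2)+K\,R_d(2T/N)+N^cR_{d-1}(T)\big).$$
*Whenever $i$ is a grid node and $V_i$ is within $2$ of an affine function on $[p,p+3v]\subset2\mathbb B$, it satisfies*
$$(U'-V)_i\big(p+(2-\delta)v\big)\le(U-V)_i(p+v)+O(\delta). \tag{6.1}$$

**Proof.** Sharpen $U$. For every choice of $(i,q)$, compute $x^\circ$, together with the holding and centering policies from all starting states and for all grid times. On every block, apply Theorem 4 with $\kappa=1/N$ to all resulting pairs and all slopes. This takes a bounded number of successive solves on ranges.

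Put $U^0=U$. For $k=1,\dots,K$, first compute $\mathcal TU^{k-1}$ on all blocks in parallel. Then sweep backward through the blocks. On a block $[\sigma,\tau]$, apply Theorem 3 with
$$W=U^k_\tau,\qquad\bar W=U_\tau^{k-1},\qquad M=N^2,\qquad w=N^{-8}.$$
Do this for every computed pivot and every $\xi$ that meet its hypotheses, in the normalization belonging to $(i,q)$. Undo the normalizations. Let $U^k_\sigma$ be the largest admissible function that lies below $\mathcal T\bar W$ and below all the resulting bounds at their points $\xi^w$. Then
$$\mathcal TU^k\le U^k\le\mathcal TU^{k-1}\le U^{k-1}.$$
Put $U'=U^K$. The depth is as stated.

To prove (6.1), use the setting of §5. Put $K_1=K_0\delta^{-3}$. Let $\zeta_2$ be the first grid time covered by a trial for which $\mathcal Q>K_1$. By the maximal inequality, summed over trials, such a time occurs with probability $O(\delta)$. Let $\zeta$ be the first of $\zeta_1$, $\zeta_2$, $T$, and the first grid time at which both (A) and (B) fail.

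For each covered block that starts before $\zeta$, choose one covering trial. Let $\Theta_\sigma$ be the corresponding quantity in Theorem 4. We claim that
$$\Theta_\sigma=O(K_1),\qquad E\sum_\sigma\Theta_\sigma=O(K_1^2). \tag{6.2}$$

The move costs and gaps in $\Theta_\sigma$ are among the decrements of $\mathcal Q$, and the term with $\kappa$ is $O(K_1/N)$. For the remaining term, the separation is a signed sum of four of the supermartingales in $\mathcal Q$. Any nonnegative supermartingale $Y$ satisfies
$$E\sum_k1_{\{Y_k\le K_1\}}\chi(Y_{k+1}-Y_k)\le4K_1Y_0.$$
Indeed, let $\phi(s)=s-s^2/(4K_1)$ for $s\le2K_1$, and let $\phi$ be constant afterward. It is concave and nondecreasing. Its tangent at any $s\le K_1$ exceeds it at $s'\ge0$ by at least $\chi(s'-s)/(4K_1)$. Telescoping $E\phi(Y_k)$ gives the inequality. Summation over the trials proves (6.2).

The computed $\hat\ell$ has the same initial slope as the trial's price system. By Theorem 4, its initial values at $x^\pm$ and $x^\#$ are at least $-O(NK_1)\ge-M$. So Theorem 3 applies with $\xi=x_\sigma^\#$. The event $\mathcal D$ does not depend on $k$, and has conditional probability $O(\Theta_\sigma/\rho^2)$.

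Both $x_\sigma^+$ and $x_\sigma^-$ occur in the mixture $x^\#_\sigma$ with weight at least $N^{-4}$. Remove that weight from each, and let $x^r$ be the normalized remainder. Then $\xi$ is a convex combination of $\xi^w$ and $x^r$, with weight at most $N^{-4}$ on $x^r$. Moreover $EU^k_\sigma(x^r)=O(1)$, by convexity and the bound on the costs of the strands. Thus (4.1) gives
$$U^k_\sigma(x^\#_\sigma)\le E_\sigma\Big[\sum_{\sigma\le t<\tau}g_t(x^\#)+U^k_\tau(x^\#_\tau)+1_{\mathcal D}\,(U^{k-1}-U^k)_\tau(x^\#_\tau)\Big]+\epsilon_\sigma,$$
where the errors $\epsilon_\sigma$ have expected sum $O(N^{-3})$. On a skipped block the same holds with $1_{\mathcal D}=1$.

Sum over the blocks before $\zeta$, and average over $k$. The differences $U^{k-1}-U^k$ telescope to at most $1$, so
$$U'_i(q_\delta)\le E\Big[\sum_{t<\zeta}g_t(x^\#)+U_\zeta(x^\#_\zeta)\Big]+O\Big(\frac{K_0+K_1^2/\rho^2}{K}\Big)+O(\delta). \tag{6.3}$$
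The middle term is $O(\delta)$ by the choice of $K$.

At time $\zeta$ we have
$$U_\zeta(x^\#_\zeta)\le C_\zeta(x^1)+\delta^3C_\zeta(x^p)+(U-\ell^*)_\zeta(x^\circ_\zeta)+4\delta+1_{\{\zeta=\zeta_1\wedge\zeta_2\}}.$$
When (A) and (B) fail, this follows from their negations and $\ell^*(x^1)\le C(x^1)$. In the other cases it follows from $U\le V+1$ and $U_T=V_T$.

The process $(U-\ell^*)(x^\circ)$ is a nonnegative supermartingale on the grid, starting at $(U-V)_i(q)$. Hence (6.3) gives
$$U'_i(q_\delta)\le C_i(x^1)+(U-V)_i(q)+O(\delta).$$
Finally $C_i(x^1)\le V_i(q')+2\delta$, and (5.1) yields (6.1). □

**Theorem 8** (halving a bracket). *Let $\delta=1/(cN_1L)$, and suppose $N\ge K$ as in Theorem 7. A bracket of width $1$ can be replaced by one of width $1/2$ in depth*
$$O\Big(R_d(2T/N_1)+\delta^{-1}\big[R_d(2T/N_2)+K\,R_d(2T/N)+N^cR_{d-1}(T)\big]\Big).$$

**Proof.** Apply Theorem 7 repeatedly to obtain $U^{(0)}\ge U^{(1)}\ge\cdots$. Let $\hat V$ be the average of the first $\lceil1/\delta\rceil$ of these. We claim that, at every grid node,
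$$\Phi_V(x,y)\le3\,\Phi_{\hat V}(x,y)+O(L\delta). \tag{6.4}$$

Since $V\le\hat V\le V+1$, we may assume that $\iota:=\Phi_{\hat V}(x,y)\le1$. Let $x'$ attain the maximum defining $V^*(y)$. Regard all functions as functions of $s$ on the segment $x+s(x'-x)$, and put $e=\hat V-V$. The concave function
$$\phi(s)=V(0)+s\,y\cdot(x'-x)-V(s)$$
has $\phi(0)=0$ and $\phi(1)=\Phi_V(x,y)$. It satisfies
$$0\le\phi(s)\le\iota+e(s)-e(0)\le2.$$

Thus (6.1) applies from $s$ to $(2-\delta)s$ whenever $s\le1/3$. Start at a point so close to $0$ that the Lipschitz bound makes the difference negligible. After $L'=O(L)$ steps we obtain
$$(U^{(k+L')}-V)(1/3)\le(U^{(k)}-V)(0)+O(L\delta).$$
Averaging over $k$ gives $e(1/3)\le e(0)+O(L\delta)$. Since $\phi(1)\le3\phi(1/3)$, this proves (6.4).

Now solve all windows in parallel with terminal functions $\hat V$. From any grid node, and for either a prescribed state or a prescribed slope, Theorem 2 gives a policy and a price system with zero gap in the window problem. In particular, $\Phi_{\hat V}$ vanishes at their terminal states and slopes.

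By (6.4), their gap would be $O(L\delta)$ if the terminal function were $V$ and the prices were refitted to it. Thus the policy loses $O(L\delta)$ relative to $V$ in that window. The price system loses $O(L\delta)$ relative to the best minorant of $V$ with its initial slope.

Concatenate the policies by matching states. Concatenate the price systems by matching slopes, and adjust their constants by the conditional expectations of the remaining mismatches. The total loss in either case is $O(N_1L\delta)\le1/3$.

This supplies the new price systems. At the start of each window, take as new upper function the largest admissible function below the evaluated costs of the concatenated policies. Extend it to the other grid times by solving the windows once more. These functions satisfy $\mathcal TU\le U\le V+1/2$. □

**Theorem 9** (depth). *For every $\gamma\in(0,1)$ there is $C_\gamma$ such that, for all $d\ge1$,*
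$$R_d(T,L)\le T^\gamma(2^dL)^{C_\gamma d}.$$

**Proof.** The constants $\pm3\Lambda(T-t+1)$, with $U_T=V_T$, give a bracket of width $O(\Lambda T)$. Rescale costs and apply Theorem 8 a total of $O(L)$ times. Then solve the blocks to reach the nodes off the grid. For $1\le k\le d$ and $T\ge N$, this gives
$$R_k(T,L)\le cL\,R_k\Big(\frac{2T}{N_1},cL\Big)+\frac{cL}\delta\Big[R_k\Big(\frac{2T}{N_2},cL\Big)+K\,R_k\Big(\frac{2T}N,cL\Big)+N^cR_{k-1}(T,cL)\Big]. \tag{6.5}$$

Fix the constant $c$ in (6.5), and let $\Omega\ge\max\{2^d,c\}$ be chosen below. Take $N_1$, $N_2$ and $N$, in this order, to be the least powers of two exceeding
$$2(\Omega L)^{1/\gamma},\qquad2(\Omega L/\delta)^{1/\gamma},\qquad2(\Omega LK/\delta)^{1/\gamma}.$$
There is no circularity, because $\delta$ is fixed once $N_1$ is, and $K$ once $N_2$ is. For an exponent $p$ depending only on $\gamma$, we have
$$\Omega\,cL\,\delta^{-1}N^c\le(\Omega L)^p.$$

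We prove $R_k(T,L)\le T^\gamma(\Omega L)^{p(k+1)}$ for all $L$, by induction on $k$ and then on $T$. The cases $k=0$ and $T<N$ follow from (3.2). Otherwise, each of the four terms in (6.5) is at most $c^{\,p(d+1)+1}/\Omega$ times the proposed bound. Choose $\Omega=2^{C'd}$, with $C'$ depending only on $\gamma$ and large enough to make this factor at most $1/4$. □

## 7. Programs and Equilibria

Return to the problems of §2, with $d,n,\Lambda\ge1$. For $\gamma,\varepsilon\in(0,1)$, put
$$L=2+\log(\Lambda nT/\varepsilon),\qquad\mathcal N=\exp\big(T^\gamma(2^dL)^{C_\gamma d}\big),$$
where $C_\gamma$ is sufficiently large and depends only on $\gamma$. The policies below are executed as the scenario unfolds, and the sample count covers the entire scenario.

**Theorem 10** (convex programs). *Under the assumptions on $(\mathcal P)$ in §2, there is a randomized policy that is always feasible, has expected cost at most $\min(\mathcal P)+\varepsilon$, and can be executed with at most $\mathcal N$ samples.*

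**Proof.** Form a regular problem with control $(\hat x,u)\in\operatorname{dom}f_i$ and with node and successor costs
$$f_i(\hat x,u)+\Lambda|x-\hat x|,\qquad\Lambda|x'-A_j\hat x-B_ju-b_j|.$$
At terminal nodes, minimize the first expression over the control. By backward induction, its value function at $i$ is the $\Lambda$-Lipschitz envelope of the true cost-to-go. The two therefore agree on $X_i$.

Solve this problem to accuracy $\varepsilon/(cT)$ by Theorem 9, with $\gamma/2$ in place of $\gamma$. One more round gives $E_iV_j(A_jx+B_ju+b_j)$ on a fine net of pairs $(x,u)$. At the current state, choose a feasible control that minimizes $f_i$ plus this estimate. The total loss is at most $\varepsilon/2$.

Apply Theorem 1 with $\beta=\varepsilon/(c\Lambda T)$. Controls remain feasible when the estimates fail, and that event adds at most $\varepsilon/2$ to the expected cost. □

Problem $(\mathcal E)$ need not come from any objective. It can nevertheless be converted into a regular problem, by carrying both state vectors of [1] forward together. The backward equation for the prices then appears through the argument $E_iv_j$.

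**Theorem 11** (monotone equilibria). *Under the assumptions on $(\mathcal E)$ in §2, there is a randomized policy $z$ that is always feasible, satisfies $E\operatorname{gap}(z)\le\varepsilon$, and can be executed with at most $\mathcal N$ samples.*

**Proof.** Introduce the Fitzpatrick functions
$$\phi_i(z,s)=\max_{z'\in X_i\times\mathcal U_i}\big\{s\cdot z'+\mathcal M_i(z')\cdot(z-z')\big\}.$$
They are convex and Lipschitz. For any family of vectors $y_i\in\mathbb R^d$, put
$$s_i(y)=\big(y_i-E_iA_j^*y_j,\ -E_iB_j^*y_j\big),\qquad l(y)=a\cdot y_0+E\sum_{t\ge1}b_t\cdot y_t,$$
where expectations over successors are zero at terminal nodes. Summation by parts gives $E\sum_ts_t(y)\cdot z'_t=l(y)$ for every feasible $z'$. Therefore
$$\Psi(z,y):=E\sum_t\phi_t(z_t,s_t(y))-l(y)\ \ge\ E\sum_t\mathcal M_t(z'_t)\cdot(z_t-z'_t). \tag{7.1}$$

The feasible set is compact and convex and the operator is continuous, so $(\mathcal E)$ has a solution $\bar z$. Define its prices by
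$$\bar y_i=\mathcal M^x_i(\bar z_i)+E_iA_j^*\bar y_j,$$
where $\mathcal M^x$ is the state component of $\mathcal M$. Then $|\bar y_i|\le(T+1)\Lambda^2$. Varying one control at a time shows that $s_i(\bar y)-\mathcal M_i(\bar z_i)$ is normal to $X_i\times\mathcal U_i$ at $\bar z_i$. By monotonicity, $\phi_i(\bar z_i,s_i(\bar y))=s_i(\bar y)\cdot\bar z_i$. Hence $\Psi(\bar z,\bar y)=0$.

Minimization of $\Psi$ can be posed as a regular problem with:

- state $(x,y)\in\mathbb R^{2d}$;
- control $(\hat x,u)\in X_i\times\mathcal U_i$;
- successor variable $v_j=(A_j^*y_j,B_j^*y_j)$.

Rescale so that the variables of $(\bar z,\bar y)$ lie in the unit balls. Impose $\hat x=x$, the dynamics (2.1), and the definition of $v_j$ by norm penalties. Choose $y_0$ by minimizing the root value function less $a\cdot y_0$.

A penalty coefficient polynomial in $\Lambda$ and $T$ is exact. Indeed, given any policy for the penalized problem, keep its prices and apply its controls $u$ to the true dynamics. Each state changes by at most $\Lambda$ times the sum of the preceding violations, and the $\phi_i$ are Lipschitz.

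Theorems 9 and 2 thus give a feasible $z$ and prices $y$ with $\Psi(z,y)\le\eta$, for any prescribed $\eta>0$. Apply (7.1) at $z+s(z'-z)$, with $0<s\le1$. The Lipschitz property of $\mathcal M$ gives
$$\operatorname{gap}(z)\le\eta/s+8s\Lambda(T+1).$$
With $\eta=\varepsilon^2/(c\Lambda T)$ and a suitable $s$, this is at most $\varepsilon/2$.

Finally apply Theorem 1 with $\beta=\varepsilon/(c\Lambda T)$. The implemented controls always lie in $\mathcal U_i$. If two feasible policies differ on a set of scenarios of probability $p$, their gaps differ by $O(\Lambda Tp)$. Taking expectations completes the proof. □

Theorem 11 applies in particular to two-person zero-sum games that satisfy the bounds of §2, in which each player steers part of the state and the stage payoffs are convex-concave with Lipschitz gradients. There $\operatorname{gap}(z)$ bounds the total amount that the players can gain by unilateral changes to other policies adapted to the tree. In both theorems $\mathcal N=\exp(T^{o(1)})$, on letting $\gamma$ tend slowly to zero, whenever $d=o(\sqrt{\log T})$ and $\Lambda$, $n$ and $1/\varepsilon$ are polynomial in $T$.
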